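\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic gradient descent on deep networks follows arbitrary flows,\\ and its predictions can cycle forever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once stochastic gradient descent (SGD) has fit the data, its noise moves the weights along the set of minimizers. This motion is usually read as descent on an implicit regularizer. We prove that it can approximate any dynamical system. Fix a $\tanh$ network of any depth with at least three first-layer units and generic weights, a standard loss, and a smooth vector field on a block of first-layer weights. If the input dimension is large enough, there is a finite dataset on which plain mini-batch SGD, training all layers from these weights, follows the vector field to any prescribed accuracy at all small learning rates. With the schedule $\eta/\sqrt{k}$, the training loss can converge while the limit points of the iterates fill a closed curve, and $n$ test inputs can receive each of their $2^n$ labelings infinitely often. Unless the loss is a log-likelihood, all this takes place among global minimizers. The cause is a difference in effective temperature between examples. For the square loss, we show that such a difference destroys the gradient structure of the motion for almost every choice of inputs.

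\medskip
{\small\noindent\textbf{Keywords:} deep networks, stochastic gradient descent, implicit regularization, out-of-equilibrium dynamics, limit cycles, universality}
\end{abstract}

\section{Introduction}

Our main result describes what SGD can do to a deep network after the loss has stopped decreasing. Near a manifold of minimizers on which the gradient noise is normal, SGD with learning rate $\eta$ and batch size $b$ moves on average by $(\eta^2/b)\,j$ per step. The vector field $j$ depends on the network, the loss and the dataset. Fix the hidden layers, the loss and generic initial weights, and allow the input dimension to be large. We prove that for every smooth vector field $X$ on a block of first-layer weights, there are a finite dataset and a constant $c>0$ with
\[
    \bigl\|\,j/c-X\,\bigr\|_{C^r}\le\eps
\]
on a ball of any prescribed radius. The block determines the predictions on a set of test inputs. We design only the dataset: the architecture is ordinary, every layer is trained, and all noise comes from sampling mini-batches.

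\citet{cs18} argued that SGD is out of equilibrium and converges to limit cycles on deep networks. Our second result makes this literally true of the discrete iterates, for suitable datasets. With learning rates of order $k^{-1/2}$, the set of limit points is, with high probability, a closed curve whose shape we may prescribe. With a constant learning rate, SGD circles this curve for $e^{c/\eta}$ steps. The curve does not shrink as $\eta\to0$, and the network computes different functions along it. The closest earlier example \citep{dml21,lwa22} is a rotation of a circle, produced by a loss and a noise built by hand.

Lastly, we identify the boundary between equilibrium and this behavior. A fitted input has a temperature, the ratio of its gradient variance to its curvature. If all temperatures agree, SGD is known to descend the trace of the Hessian. We prove a converse for the square loss: if two temperatures differ, then for almost all inputs $j$ is not a gradient. Log-likelihoods are the only losses that force the temperatures to agree. Even for them, an arbitrarily small fraction of miscalibrated examples is enough to produce every flow.

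\section{Background on slow-time SGD}
\label{s:background}

A dataset is a finite list of examples $(x_a,y_a)$ with sampling probabilities $p_a$. For a network $h(x;\theta)\in\R$ and a loss $\ell$, put $f_a(\theta)=\ell(h(x_a;\theta),y_a)$ and $f=\sum_ap_af_a$. SGD draws $b$ examples $a_1,\dots,a_b$ independently at each step and sets
\[
    \theta_{k+1}=\theta_k-\frac{\eta_k}{b}\sum_{i=1}^b\nabla f_{a_i}(\theta_k).
\]
The batch size is fixed. The \emph{slow time} at step $k$ is $t_k=b^{-1}\sum_{i<k}\eta_i^2$.

\begin{definition}[Valley and drift]
A \emph{valley} is a connected smooth submanifold $\Gamma$ of the weight space on which $\nabla f=0$, the Hessian $H=\nabla^2f$ is positive semi-definite with kernel $T\Gamma$, and every $\nabla f_a$ is normal to $\Gamma$. Its points are local minimizers. The diffusion matrix on $\Gamma$ is $D=\sum_ap_a\nabla f_a\nabla f_a^\top$. Let $V$ be the symmetric matrix, supported on the normal space, that solves $HV+VH=D$. The \emph{work form} is the one-form
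\begin{equation}
    \omega=-\tfrac12\tr(V\,dH)
    \label{eq:omega}
\end{equation}
on $\Gamma$. The \emph{drift} is the tangent vector field $j$ with $\ip{j}{\cdot}=\omega$.
\end{definition}

Multiplying all $p_a$ by a positive constant, or dilating the weight space, multiplies $\omega$ by a positive constant. We therefore use unnormalized sampling weights freely. When a valley is parametrized by a map $\gamma$ on a neighborhood of a closed ball $B$, we write $j(s)$ for the drift in the coordinate $s$.

\begin{lemma}[Slow-time SGD]
\label{lem:slow}
Let $\dot s=j(s)$ have a solution in the interior of $B$ on $[0,\bar t]$, and let $\theta_0=\gamma(s(0))$. For every $\eps>0$ there is $c>0$ such that, for all small constant learning rates $\eta$, with probability at least $1-e^{-c/\eta}$ we have $|\theta_k-\gamma(s(t_k))|\le\eps$ whenever $t_k\le\bar t$.
\end{lemma}

Formula \eqref{eq:omega} and the convergence are due to \citet{lwa22}, building on \citet{katz91}. We need exponential bounds and varying learning rates, so Appendix~\ref{app:tracking} gives a direct proof.

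Our networks have a dense first layer with $m$ units and $N$ inputs:
\[
    h(x;\theta)=G(Wx;\psi),\qquad \theta=(W,\psi),\qquad W\in\R^{m\times N}.
\]
Here $G$ includes the first activation and all later layers, and $\psi$ includes all biases. We fix initial weights $\bar\theta=(\bar W,\bar\psi)$ and abbreviate $G(z)=G(z;\bar\psi)$ and $g=\nabla_zG$.

\begin{assumption}[The network is regular]
\label{as:net}
The function $G$ is real-analytic in $(z,\psi)$, and at $\psi=\bar\psi$:
\begin{enumerate}
\item[(a)] the functions $\partial G/\partial\psi_i$ and $z_l\,\partial G/\partial z_i$ of $z\in\R^m$, taken together, are linearly independent;
\item[(b)] at some $z$, the Hessian $S=\nabla_z^2G$ is invertible and $g,\,Sg,\,S^2g$ are linearly independent.
\end{enumerate}
\end{assumption}

Part (a) excludes continuous symmetries. Neither part involves $N$ or $\bar W$. The next lemma is proven in Appendix~\ref{app:generic}.

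\begin{lemma}[Standard networks are regular]
\label{lem:generic}
Assumption~\ref{as:net} holds for almost every $\bar\psi$ in a fully-connected network with biases, linear output, any depth and $m\ge3$, in each of two cases: the activation is $\tanh$; or it is GELU, SiLU or softplus and the hidden widths are non-increasing.
\end{lemma}

\begin{assumption}[Two labels pull in opposite directions]
\label{as:loss}
There are labels $y_\pm$ for which $\ell_\pm=\ell(\cdot,y_\pm)$ are smooth and convex, and an open interval $I$ in the range of $G$ on which $\ell_+'<0<\ell_-'$ and $\ell_\pm''>0$.
\end{assumption}

This holds for the logistic and exponential losses, and for the square loss with suitable $y_\pm$.

\section{SGD descends a potential when temperatures agree}
\label{s:temperature}

We begin by splitting the drift into a gradient and a remainder.

\begin{lemma}[Gradient and rotational parts]
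\label{lem:split}
Suppose that on a valley $H=JJ^\top$ and $D=J\Theta J^\top$, where $J$ is smooth with full column rank and $\Theta$ is constant and symmetric. Put $K=J^\top J$ and let $P$ solve $KP+PK=K\Theta$. Then $P=\Theta/2+Q$ with $Q$ anti-symmetric, and
\begin{equation}
    \omega=-\tr(PJ^\top dJ)=-\tfrac14\,d\tr D-\tr(QJ^\top dJ),\qquad KQ+QK=\tfrac12(K\Theta-\Theta K).
    \label{eq:split}
\end{equation}
\end{lemma}

See Appendix~\ref{app:split}. The first term lowers the gradient variance. The matrix $Q$ plays the role of the anti-symmetric matrix of \citet{kat05} and \citet{cs18}: it measures the circulation of the weights in small loops transverse to the valley. If the columns of $J$ are gradients of outputs, the second term is a combination of their Lie brackets. Thus a small loop in the outputs fails to close in the weights, and these defects accumulate.

\begin{definition}[Springs and their temperature]
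For $z\in I$, define $\pi(z)\in(0,1)$ by requiring that $\ell_z=\pi(z)\ell_++(1-\pi(z))\ell_-$ be minimal at $z$. A \emph{spring} with rest value $z$ and stiffness $\mu$ is an input $x$ that occurs with both labels $y_+$ and $y_-$, with weights $\mu\pi(z)/\ell_z''(z)$ and $\mu(1-\pi(z))/\ell_z''(z)$. It is \emph{at rest} if $h(x;\theta)=z$. In that case its loss is globally minimal, and it contributes
\[
    \mu\,\nabla h\nabla h^\top\ \text{ to }H,\qquad \mu\,T(z)\,\nabla h\nabla h^\top\ \text{ to }D,\qquad\text{where}\quad T(z)=\frac{-\ell_+'(z)\,\ell_-'(z)}{\ell_z''(z)}.
\]
We call $T(z)$ its \emph{temperature}.
\end{definition}

For the square loss, $T$ is the variance of the label. For the exponential loss $T=\cosh z$, and for the logistic loss $T=1$. If a dataset consists of springs at rest with a common temperature $T$, then $D=TH$ and $\omega=-\frac T4\,d\tr H$. This is the familiar sharpness regularizer \citep{bgvv20,dml21,lwa22,lxlm23}.

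\begin{remark}[Only log-likelihoods have constant temperature]
\label{rem:log}
Differentiating $\pi=\ell_-'/(\ell_-'-\ell_+')$ gives $\pi'=\ell_z''(z)/(\ell_-'-\ell_+')$, and hence
\[
    \ell_+'=-T\,\frac{\pi'}{\pi},\qquad \ell_-'=T\,\frac{\pi'}{1-\pi}.
\]
So $T$ is constant on $I$ exactly when $\ell_+$ and $\ell_-$ equal $-\log\pi$ and $-\log(1-\pi)$ there, up to a common factor and additive constants.
\end{remark}

The following theorem, proven in Appendix~\ref{app:typical}, shows that equal temperatures are typically necessary as well.

\begin{theorem}[The drift is a gradient iff temperatures agree]
\label{thm:typical}
Suppose that Assumption~\ref{as:net} holds, $\bar W$ has rank $m$, and $N\ge m+M$. Fix $p_1,\dots,p_M>0$ and $T_1,\dots,T_M\ge0$. Use the square loss, sample the input $x_i$ with weight $p_i$, and give it the labels $h(x_i;\bar\theta)\pm\sqrt{T_i}$ with equal probability. For almost every $(x_1,\dots,x_M)$, the point $\bar\theta$ lies in a valley of global minimizers, and the drift is a gradient near $\bar\theta$ if and only if $T_1=\dots=T_M$.
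\end{theorem}

\section{SGD for deep networks follows arbitrary flows}
\label{s:universal}

A drift that is not a gradient might still have a Lyapunov function, or obey some other constraint imposed by the architecture. Our main theorem rules this out.

\begin{theorem}[SGD is dynamically universal]
\label{thm:main}
Suppose that Assumptions~\ref{as:net} and~\ref{as:loss} hold. Let $n,r\ge1$ and $\eps>0$, and let $X$ be a smooth vector field on a closed ball $B\subset\R^{m\times n}$ centered at $0$. There is $N_0$ with the following property. For every $N\ge N_0$ and every $\bar W\in\R^{m\times N}$ whose last $N-n$ columns have rank $m$, there are a dataset with labels $y_\pm$, a constant $c>0$, and a valley $\Gamma$ parametrized by a map $\gamma$ on a neighborhood of $B$, such that:
\begin{enumerate}
\item[(i)] $\gamma(0)=\bar\theta$, and $\gamma(s)$ is obtained from $\bar\theta$ by adding $s$ to the first $n$ columns of $\bar W$, changing the other columns by at most $\eps$, and leaving $\bar\psi$ unchanged;
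\item[(ii)] $\|j/c-X\|_{C^r(B)}\le\eps$;
\item[(iii)] if $T$ is not constant on $I$, the dataset consists of springs at rest on $\Gamma$, so that $\Gamma$ consists of global minimizers. If $T$ is constant, such springs carry at least a fraction $1-\eps$ of the sampling weight.
\end{enumerate}
\end{theorem}

The prediction at $\gamma(s)$ on the $i$-th coordinate vector, $i\le n$, is $G(\bar W_i+s_i)$, where the subscripts denote columns. The flow is therefore visible in the function that the network computes.

\begin{remark}[A dichotomy for losses]
Consider datasets of springs at rest, so that the prediction on every training input is Bayes-optimal. By Remark~\ref{rem:log} and Theorem~\ref{thm:main}, each loss is of one of two kinds on $I$. Either it is a log-likelihood and the drift always descends $\tr H$, or the drift can approximate every vector field.
\end{remark}

The proof, in Appendix~\ref{app:main}, combines three lemmas. We build one small dataset whose work form is not closed, and then use rarely sampled examples to connect many copies of it. In the first two lemmas the only weights are some columns in $\R^m$, and each output is $G$ evaluated at an affine combination of them. The full network reduces to this case when some input features have a large scale.

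Put $\U=G^{-1}(I)$. By analyticity, Assumption~\ref{as:net}(b) holds at some $u_0\in\U$. Let $\Sigma$ be a sufficiently small neighborhood of $u_0$ in the level set $\{G=G(u_0)\}$.

\subsection{An engine}

A \emph{bath} acts on one column $v$. It consists of finitely many springs with outputs $G(u+v)$, $u\in\U$, at rest at $v=0$. It may also contain a positive multiple of the following \emph{triple}: two examples of weight one with outputs $G(u_0\pm v)$ and label $y_-$, and one example with output $G(u_0)$, label $y_+$ and weight $2\ell_-'/|\ell_+'|$, the derivatives being taken at $G(u_0)$.

An \emph{engine} is a bath whose Hessian at $v=0$ is positive definite, together with one more spring. This spring has unit stiffness, rest value $G(u_0)$ and output $G(z+\kappa v)$, where $z$ is a second column and $\kappa>0$. The set $\{v=0,\ z\in\Sigma\}$ is a valley. We regard its work form $\omega_e$ as a form on $\Sigma$.

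\begin{lemma}[One engine generates all forces]
\label{lem:engine}
There is an engine with $d\omega_e\ne0$ at $u_0$. If $T$ is not constant, it consists only of springs. For any such engine and any $X$, there are $c_1>0$ and smooth maps $\phi_1,\dots,\phi_{2mn}:B\to\Sigma$ with $\sum_a\phi_a^*\omega_e=c_1\ip{X}{ds}$.
\end{lemma}

\subsection{A linkage}

Let $s\in B$ and let $w\in\R^{m\times q}$ consist of auxiliary columns. A \emph{bar} is a function
\[
    (s,w)\mapsto G\bigl(u+[s,w]\,x\bigr)-G(u),\qquad u\in\U,\quad x\in\R^{n+q}.
\]
A \emph{linkage} is a list of $mq$ bars and a smooth map $s\mapsto w(s)$ with $w(0)=0$, such that along its graph the bars vanish and their Jacobian in $w$ is invertible.

\begin{lemma}[Linkages trace all maps]
\label{lem:linkage}
Given finitely many smooth maps $\phi_a:B\to\Sigma$, there is a linkage with distinguished columns $w_a$ such that each $G(\phi_a(0)+w_a)-G(u_0)$ is one of its bars, and $\phi_a(0)+w_a(s)$ is as close as we wish to $\phi_a(s)$ in $C^{r+1}(B)$.
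\end{lemma}

\subsection{Rare examples}

\begin{lemma}[Rare examples constrain the motion but do no work]
\label{lem:rare}
Let $\Gamma_0$ be a valley with work form $\omega_0$. Add to its dataset finitely many springs of stiffness $\mu$. Suppose that they are at rest on a connected submanifold $\Gamma\subset\Gamma_0$, and that $T\Gamma$ is the common kernel in $T\Gamma_0$ of the differentials of their outputs. Then $\Gamma$ is a valley of the new dataset. As $\mu\to0$, its work form converges to $\omega_0|_\Gamma$ with all derivatives on compact sets.
\end{lemma}

These lemmas are proven in Appendices~\ref{app:engine}--\ref{app:rare}.

\section{SGD converges to limit cycles}
\label{s:cycles}

Lemma~\ref{lem:slow} covers bounded slow time. We now pass to the long run.

\begin{theorem}[The iterates approach attractors of the drift]
\label{thm:long}
Let $\gamma$ parametrize a valley on a neighborhood of a closed ball $B$. Let $\A$ be a compact invariant set of $j$. Suppose that $\A$ has a compact neighborhood $\K$ whose forward orbits stay in the interior of $B$ and approach $\A$ uniformly. Let $\bar s$ be interior to $\K$.
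\begin{enumerate}
\item[(i)] For every $\eps>0$ there are $c,C>0$ such that, for $\theta_0$ close enough to $\gamma(\bar s)$ and all small constant $\eta$, with probability at least $1-e^{-c/\eta}$,
\[
    \dist(\theta_k,\gamma(\A))\le\eps\qquad\text{for all }\ C\eta^{-2}\le k\le e^{c/\eta}.
\]
\item[(ii)] Let $\eta_k=\eta\,(k+1)^{-\alpha}$ with $0<\alpha\le1/2$, and let $\theta_0$ be close enough to $\gamma(\bar s)$. With probability tending to one as $\eta\to0$, we have $\dist(\theta_k,\gamma(\A))\to0$, and the set of limit points of $(\theta_k)$ is forward invariant under the drift. If $\A$ is a periodic orbit, this set is all of $\gamma(\A)$.
\end{enumerate}
\end{theorem}

The condition $\alpha\le1/2$ says that the total slow time is infinite. The theorem and its corollary are proven in Appendix~\ref{app:long}.

\begin{corollary}[Prescribed limit cycles]
\label{cor:cycle}
Suppose that Assumptions~\ref{as:net} and~\ref{as:loss} hold. Let $\mathcal C\subset\R^{m\times n}$ be a smoothly embedded circle through $0$, and let $\eps>0$. For all large $N$ and every $\bar W$ as in Theorem~\ref{thm:main}, there are a dataset satisfying parts (i) and (iii) of that theorem and an embedded circle $\mathcal C'$ within Hausdorff distance $\eps$ of $\mathcal C$, with the following property. Run SGD from $\bar\theta$, or from any point close enough to it, with $\eta_k=\eta/\sqrt{k+1}$. With probability tending to one as $\eta\to0$,
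\[
    f(\theta_k)\to f(\bar\theta),\qquad \nabla f(\theta_k)\to0,\qquad \{\text{limit points of }\theta_k\}=\gamma(\mathcal C').
\]
\end{corollary}

\begin{remark}[Test predictions need not settle]
Suppose that $G$ takes both signs, and fix the first $n$ columns of $\bar W$. Take the first $n$ coordinate vectors as test inputs. Each of their $2^n$ sign patterns occurs on a non-empty open set of $s$, and we may choose $\mathcal C$ to visit all these sets. The network then predicts every labeling infinitely often. Whatever the true test labels are, the test error returns to both $0\%$ and $100\%$ forever while the training loss converges.
\end{remark}

\begin{remark}[There is no implicit regularizer in general]
No function on the valley of Corollary~\ref{cor:cycle} decreases strictly along every non-constant orbit of the drift, even if it may depend on the data and the initialization. More generally, any behavior of a flow in a ball that survives $C^1$-small perturbations occurs for the drift. This includes hyperbolic strange attractors.
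\end{remark}

\section{Related work}

\paragraph{Circulation in SGD:}
\citet{cs18} attributed loops in the trajectories of SGD to non-isotropic noise, working with a continuous-time model. Their example of a limit cycle uses a drift that is not the gradient of a training loss. Currents and oscillations near a minimum were later studied by \citet{adh23}, \citet{kun23} and \citet{li26}. Those motions have the size of the stationary fluctuations, which vanishes with the learning rate. Our cycles have a fixed size and consist of minimizers. They are therefore compatible with the concentration of SGD near critical components proven, under other assumptions on the noise, by \citet{aimm24}.

\paragraph{Drift along minimizers:}
The sharpness regularizer was found by \citet{bgvv20} and developed by \citet{dml21} and \citet{lwa22}; \citet{lxlm23} obtained it for cross-entropy. The closest precedent for our work is an example of \citet{dml21}, analyzed rigorously as a ``motor'' by \citet{lwa22}, in which normal noise drives a rotation along a circle of minimizers. The idea that such noise can sustain a non-gradient drift is theirs. We show that the mini-batch noise of a given network does so, and that it produces all flows. \citet{zwlw24} find equilibria of the drift along parameter symmetries, and \citet{xbcz26} work from the ansatz that SGD minimizes the gradient variance. That is the first term of \eqref{eq:split}; Theorems~\ref{thm:typical} and~\ref{thm:main} show that the second cannot in general be dropped.

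\paragraph{Universality:}
\citet{as20} emulate general learning algorithms with SGD by designing the network and its initialization. Here both are given, apart from the input dimension. \citet{ber23} encode polynomial systems in the minimizers of a network, which is a static form of universality. Lemma~\ref{lem:linkage} is in that spirit, and in the spirit of Kempe's theorem on mechanical linkages \citep{km02}.

\paragraph{Tools from physics and stochastic approximation:}
Obtaining rotation from two heat baths is the principle of the Brownian gyrator \citep{fr07}. The passage from tracking estimates to limit sets follows the method of asymptotic pseudo-trajectories \citep{ben99}.

\section{Discussion}

In high input dimension, the architecture and the loss place no robust restriction on the long-run motion of SGD. An explanation of its implicit bias must therefore use properties of the data, such as equality of temperatures.

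Our datasets are constructed. They depend on the initialization, they have uneven feature scales and sampling weights, and the admissible learning rates depend on them. Theorem~\ref{thm:typical} shows that the loss of gradient structure is typical, but we do not claim that cycles are. Whether they occur on natural data, and whether universality extends to ReLU networks, remain open.

\appendix

\section{Regularity of standard networks}
\label{app:generic}

We prove Lemma~\ref{lem:generic}. Write $\sigma$ for the activation. Each part of Assumption~\ref{as:net} is witnessed by non-zero determinants that involve finitely many points $z$ and are analytic in the weights. It is therefore enough to verify each part at one value of the weights.

\paragraph{Part (b).}
For $\sum_i\sigma(z_i)$ we have $g_i=\sigma'(z_i)$ and $S=\diag(\sigma''(z_i))$. Choose $z$ so that all $g_i\neq0$ and the $\sigma''(z_i)$ are distinct and non-zero. Then (b) follows from the Vandermonde determinant. A deeper network approximates this function in $C^2$ near $z$, because one unit per layer can compute $y\mapsto(\sigma(c+ty)-\sigma(c))/(t\sigma'(c))$, where $\sigma'(c)\neq0$, and this tends to the identity as $t\to0$.

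\paragraph{Part (a).}
Consider the network $G(Ux;\psi)$ with $x\in\R^m$. For invertible $U$, part (a) says exactly that its derivatives in $(U,\psi)$ are independent functions of $x$.

For $\tanh$ we use the theorem of \citet{fef94}, also stated in \citet[Section~I]{vb19}. For each fully-connected architecture, there is an open dense set of weights within which two networks that compute the same function differ only by permutations and sign changes of hidden units. (His networks end with a $\tanh$, which is immaterial since it is injective.) Take a point of this set where the span of the derivatives has its largest possible dimension $\rho$, and choose $\rho$ inputs whose gradients there are independent. Nearby, these gradients span the gradient at every other input. So the whole function is constant on the local level set of these $\rho$ outputs. By Fefferman's theorem this level set has dimension zero, and $\rho$ is the number of weights.

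For the other activations, $\sigma(t)-\max(t,0)$ and $t(\sigma'(t)-\mathbf 1_{t>0})$ tend to $0$ as $|t|\to\infty$. It follows that, for any polynomial $\Pi$,
\begin{equation}
    (at+c)\,\sigma'(t)+et\equiv\Pi(\sigma(t))\quad\Longrightarrow\quad a=c=0.
    \label{eq:act}
\end{equation}
Indeed, $t\to-\infty$ gives $e=\Pi(0)=0$, and $t\to+\infty$ gives $\Pi(y)=ay+c$. Hence $c=0$ and $a(t\sigma'-\sigma)\equiv0$. Since $\sigma$ is not linear, $a=0$.

We now prove generic independence of the derivatives by induction on the depth, for networks whose widths, including the input, are non-increasing. It is clear for an affine function. Write a deeper network as $h_1(\sigma(z))$, where $z$ is a surjective affine function of $x$. Choose the weights of $h_1$ so that its derivatives in the weights are independent and $\partial_ih_1(0)\neq0$ for all $i$. Filtering their span by the order of vanishing at $0$, we find a basis whose lowest-order Taylor terms $\Pi_l$ are independent. Multiply the incoming weights of $h_1$ by $t$ and let $t\to0$. After a change of basis and division by powers of $t$, the derivatives of the whole network converge pointwise to
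\[
    \Pi_l(\sigma(z)),\qquad \partial_ih_1(0)\,\sigma'(z_i),\qquad \partial_ih_1(0)\,\sigma'(z_i)\,x_l .
\]
A linear relation among these reads $\sum_i\sigma'(z_i)\lambda_i(x)=\Pi(\sigma(z))$ with affine $\lambda_i$. Restrict it to any line on which $z_i$ is the only coordinate of $z$ that varies. Then \eqref{eq:act} gives $\lambda_i=0$ on that line. So all $\lambda_i$ vanish, and then $\Pi=0$. The limits are thus independent, and so are the derivatives for small $t\ne0$. \qed

\section{Tracking the drift}
\label{app:tracking}

Let $\gamma$ parametrize a valley on a neighborhood of $B$. The learning rates are small and non-increasing. The constants $c,C$ depend only on the dataset, the network, the loss, $\gamma$, $B$ and $b$.

\paragraph{A corrected coordinate.}
In a thin tube around the image of a slightly larger ball, write $\theta=\gamma(s)+\rho$ with $\rho$ normal, and put $F=f-f|_\Gamma$. There $F$, $|\rho|^2$ and $|\nabla f|^2$ are comparable.

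Each coordinate $s^i$ has a tangent gradient on $\Gamma$, while $\nabla f=H\rho+O(|\rho|^2)$. Hence $\ip{\nabla s^i}{\nabla f}=\rho^\top\Lambda\rho+O(|\rho|^3)$ for a symmetric form $\Lambda(s)$ on the normal space. Solve $H\Xi+\Xi H=\Lambda$ on that space and put $Y^i=s^i-\rho^\top\Xi\rho$. Then
\begin{equation}
    \ip{\nabla Y^i}{\nabla f}=O(|\rho|^3).
    \label{eq:Y}
\end{equation}
On $\Gamma$, the vector $e=\nabla Y^i$ is the Riemannian gradient of $s^i$. The second-order term of \eqref{eq:Y} gives $\rho^\top\nabla^2Y^iH\rho+\frac12\rho^\top(\partial_eH)\rho=0$ for all normal $\rho$. Since $V$ is a combination of matrices $\rho\rho^\top$,
\[
    \tfrac12\tr(\nabla^2Y^i\,D)=\tr(\nabla^2Y^i\,HV)=\omega(e)=j^i\qquad\text{on }\Gamma .
\]

Fix a small $\delta_0$, so that $\Omega=\{F\le4\delta_0,\ Y\in B\}$ is a compact subset of the tube. Let $k_*$ be the first time that $\theta_k\notin\Omega$, and write $F_k,Y_k,\nabla f_k$ for values at $\theta_k$. For $k<k_*$, Taylor's formula gives
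\begin{align}
    F_{k+1}-F_k&\le-\eta_k|\nabla f_k|^2+C\eta_k^2+(M'_{k+1}-M'_k),\label{eq:dF}\\
    Y_{k+1}-Y_k&=\tfrac{\eta_k^2}{b}\,j(Y_k)+(M_{k+1}-M_k)+O\bigl(\eta_k|\nabla f_k|^3+\eta_k^2|\nabla f_k|+\eta_k^3\bigr),\label{eq:dY}
\end{align}
where $M'$ and $M$ are martingales, which we stop at $k_*$. Their increments are bounded by $C\eta_k|\nabla f_k|$ and $C(\eta_k|\nabla f_k|+\eta_k^2)$ respectively. The second bound uses that every $\ip{\nabla Y^i}{\nabla f_a}$ vanishes on $\Gamma$.

\paragraph{Exceptional events.}
Suppose that a real martingale has increments bounded by predictable $c_l$. By Hoeffding's lemma and the maximal inequality, the probability that its gain from time $i$ to some time $k$ exceeds $a+\frac\lambda2\sum_{i\le l<k}c_l^2$ is at most $e^{-\lambda a}$. Let $\delta\le\delta_0$. Apply this to $M'$ with $a=\delta$ and $\lambda=c/\eta_i$, and to plus and minus each coordinate of $M$ with $a=\sqrt\delta$ and $\lambda=\sqrt\delta/\eta_i$. Outside an event $E_i(\delta)$ with
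\begin{equation}
    \mathbb P(E_i(\delta))\le Ce^{-c\delta/\eta_i},
    \label{eq:bad}
\end{equation}
the following hold for all $i<k\le k_*$, with sums over $i\le l<k$:
\begin{align}
    F_k+\tfrac12\textstyle\sum\eta_l|\nabla f_l|^2&\le F_i+\delta+C\textstyle\sum\eta_l^2,\label{eq:goodF}\\
    |M_k-M_i|&\le C\sqrt\delta\,\bigl(1+\textstyle\sum\eta_l|\nabla f_l|^2+\sum\eta_l^2\bigr).\label{eq:goodM}
\end{align}

Extend $j|_B$ to a compactly supported smooth field, with flow $\Psi_t$.

\begin{lemma}
\label{lem:track}
Suppose that $i_0\le k_*$, $F_{i_0}\le\delta$ and $\eta_{i_0}\le c\delta$, and that no $E_i(\delta)$ occurs for $i_0\le i<k_1$, where $k_1\le\infty$. For all $i_0\le i\le k\le\min(k_1,k_*)$ with $t_k-t_i\le\bar t$,
\[
    F_k\le3\delta,\qquad |Y_k-\Psi_{t_k-t_i}(Y_i)|\le C(\bar t)\sqrt\delta,\qquad |\theta_k-\gamma(Y_k)|\le C\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $i'$ be the last index in $[i_0,k]$ with $F_{i'}\le\delta$. For $i'<l<k$ we have $F_l>\delta$, so $\frac12|\nabla f_l|^2\ge C\eta_l$ if $c$ is small. Then \eqref{eq:goodF}, started at $i'$, gives $F_k\le2\delta+C\eta_{i'}^2\le3\delta$. This proves the first and third bounds.

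Now \eqref{eq:goodF}, started at $i$, gives $\sum\eta_l|\nabla f_l|^2\le C(1+\bar t)$. Also $|\nabla f_l|\le C\sqrt\delta$. So the martingale term and the summed errors in \eqref{eq:dY} are at most $C(1+\bar t)\sqrt\delta$. The discrete Gronwall inequality gives the second bound.
\end{proof}

In particular, under these hypotheses SGD can leave $\Omega$ only by $Y_k$ leaving $B$. To prove Lemma~\ref{lem:slow}, take $i_0=i=0$ and $k_1=\lceil b\bar t/\eta^2\rceil$. Choose $\delta$ so that the errors are small compared with $\eps$ and with the distance of the orbit from $\partial B$, and sum \eqref{eq:bad} over $i<k_1$.

\section{Proofs}

Put $g_0=g(u_0)$ and $S=\nabla^2G(u_0)$. (For Theorem~\ref{thm:typical}, $u_0$ may be any point as in Assumption~\ref{as:net}(b).) Choose $\tau_1,\tau_2\perp g_0$, which are thus tangent to $\Sigma$, such that
\[
    \ip{\tau_1}{Sg_0}=0,\qquad\ip{\tau_1}{S^2g_0}=1,\qquad\ip{\tau_2}{Sg_0}=1.
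\]
At $u_0$ we then have
\begin{equation}
    d|g|^2(\tau_1)=0,\qquad d|g|^2(\tau_2)=2.
    \label{eq:tau}
\end{equation}
Since $S$ is invertible, $g$ maps a neighborhood of $u_0$ onto an open set. By analyticity,
\begin{equation}
    \ip{g(u)}{g_0}\,\ip{g(u)}{S\tau_1}\ne0\qquad\text{for a dense set of }u\in\R^m .
    \label{eq:dense}
\end{equation}
We use throughout that $Y\mapsto KY+YK$ is invertible when $K\succ0$.

\subsection{Lemma~\ref{lem:split}}
\label{app:split}

Adding the equation for $P$ to its transpose shows that $P+P^\top=\Theta$. The equation for $Q$ follows. The matrix $Y=K^{-1}P$ solves $KY+YK=\Theta$, so $V=JYJ^\top$. Hence $\omega=-\tr(dJ\,J^\top V)=-\tr(PJ^\top dJ)$. Finally, $\tr(\Theta J^\top dJ)=\frac12\,d\tr D$. \qed

\subsection{Theorem~\ref{thm:typical}}
\label{app:typical}

Let $J$ have columns $\sqrt{p_i}\,\nabla_\theta h(x_i;\theta)$. If $K\succ0$ at $\bar\theta$, the local level set of the outputs is a valley of global minimizers, and Lemma~\ref{lem:split} applies with $\Theta=\diag(T_i)$. If all $T_i$ agree, then $Q=0$ and the drift is a gradient.

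Suppose that $T_1\neq T_2$. The two-form $d\omega=-\tr\bigl(d(PJ^\top)\wedge dJ\bigr)$, composed with the projection onto $\ker J^\top$, is a rational function of the first and second derivatives of the outputs at $\bar\theta$. Its denominators do not vanish when $K\succ0$. After clearing them we obtain an analytic function of the inputs, and $\det K$ is analytic too. It thus suffices to find one tuple of inputs with $K\succ0$ and $d\omega\ne0$.

Rotate the input space so that $\bar W=[\bar U,0]$ with $\bar U$ invertible. Let $\xi_1,\dots,\xi_M\in\R^{N-m}$ be orthonormal, and then replace $\xi_2$ by $\xi_1+\xi_2$. Take $u_1$ as in \eqref{eq:dense}, put $\nu=g(u_1)$, and let $u_i=u_0$ for $i\ge2$. Use the inputs $x_i=(\bar U^{-1}u_i,\ L\xi_i/\sqrt{p_i})$. Dilate the weight space by $L$ about $\bar\theta$, and call $w$ the dilated last $N-m$ columns of $W$. As $L\to\infty$, the outputs converge with all derivatives to $G(z_i)$, where $z_i=u_i+w\xi_i/\sqrt{p_i}$. In the limit the columns of $J$ are $g(z_i)\xi_i^\top$, which are independent. By continuity it is enough to show that $d\omega\neq0$ in the limit.

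Let $z_2$ move in $\Sigma$ and keep the other $z_i$ fixed. Only the leading $2\times2$ block of $K$ matters. With $g=g(z_2)$, its entries are $K_{11}=|\nu|^2$, $K_{12}=\ip\nu g$ and $K_{22}=2|g|^2$. Equation \eqref{eq:split} gives
\[
    Q_{12}=\frac{(T_2-T_1)K_{12}}{2(K_{11}+K_{22})},\qquad \omega=-\frac{T_2}4\,dK_{22}+Q_{12}\,dK_{12}.
\]
By \eqref{eq:tau}, $d\omega(\tau_1,\tau_2)$ is a non-zero multiple of $(T_2-T_1)\ip\nu{g_0}\ip\nu{S\tau_1}$, which is not zero. \qed

\subsection{Lemma~\ref{lem:engine}}
\label{app:engine}

\paragraph{Step 1: weak coupling.}
Put $T_0=T(G(u_0))$. Take a bath with Hessian $A\succ0$ and diffusion matrix $T_0A+E$ at $v=0$, and multiply its weights by $\lambda>0$. In the variables $(v,z)$, Lemma~\ref{lem:split} applies to the engine with $g=g(z)$ and
\[
    J=\begin{pmatrix}(\lambda A)^{1/2}&\kappa g\\0&g\end{pmatrix},\qquad
    \Theta=T_0\,\mathrm{Id}+\begin{pmatrix}\tilde E&0\\0&0\end{pmatrix},\qquad \tilde E=A^{-1/2}EA^{-1/2}.
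\]
The form $\omega_e$ is linear in $\Theta$, and the term $T_0\,\mathrm{Id}$ contributes an exact form. Let $P$ correspond to the other term. Then $P_{22}=0$ and $P_{11}+P_{11}^\top=\tilde E$. Only the last column of $J$ varies, so up to an exact form
\[
    \omega_e=-\kappa\,P_{21}(\lambda A)^{1/2}dg .
\]
The $(2,1)$ block of the equation for $P$ gives
\[
    P_{21}=\kappa\,g^\top(\lambda A)^{1/2}P_{11}^\top\bigl(\lambda A+(1+\kappa^2)|g|^2\bigr)^{-1}.
\]
The matrix $P$ is smooth in $(\kappa,z)$ up to $\kappa=0$, where $K$ is block diagonal. There $P_{11}^\top=\lambda YA$, with $\lambda(AY+YA)=\tilde E$. The matrix $\hat V=\lambda A^{1/2}YA^{1/2}$ solves $A\hat V+\hat VA=E$. Put $R=R(A,E)=\hat VA$. We obtain
\[
    \lim_{\kappa\to0}\ \frac{-d\omega_e}{\lambda\kappa^2}=d\Bigl(g^\top R\,(\lambda A+|g|^2)^{-1}dg\Bigr)\ \xrightarrow{\ \lambda\to0\ }\ d\Bigl(\frac{g^\top R\,dg}{|g|^2}\Bigr).
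\]
Let $\Upsilon(R)$ be the value of the last two-form at $u_0$ on $(\tau_1,\tau_2)$. It suffices to find a bath with $\Upsilon(R(A,E))\ne0$; we then take $\lambda$ small, and $\kappa$ smaller still. The function $\Upsilon$ is linear, and by \eqref{eq:tau},
\begin{equation}
    \Upsilon(R)=2\,g_0^\top RS\tau_1/|g_0|^4\qquad\text{for symmetric }R.
    \label{eq:Ups}
\end{equation}

\paragraph{Step 2: $T$ is not constant.}
Choose $u\in\U$ that satisfies \eqref{eq:dense} and has $\Delta=T(G(u))-T_0\ne0$. Put $\nu=g(u)$. Let the bath have a spring of stiffness one at $u$, and springs of stiffness $\mu$ at $m$ points of $\U$ whose gradients form a basis. Then $A\succ0$, $A=\nu\nu^\top+O(\mu)$ and $E=\Delta A+O(\mu)$.

In an eigenbasis of $A$, with eigenvalues $a_i$, we have $R_{il}=E_{il}\,a_l/(a_i+a_l)$. So $E\mapsto R(A,E)$ is linear, does not increase the Frobenius norm, and maps $A$ to $A/2$. Hence $R\to\Delta\nu\nu^\top/2$ as $\mu\to0$. By \eqref{eq:Ups} and \eqref{eq:dense}, $\Upsilon(R)\ne0$ for small $\mu$.

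\paragraph{Step 3: $T$ is constant.}
The triple has Hessian $2(\ell_-''g_0g_0^\top+\ell_-'S)$ and diffusion matrix $2(\ell_-')^2g_0g_0^\top$. By the choice of $\tau_1$, its matrix $E$ satisfies $g_0^\top ES\tau_1=-2T_0\ell_-'\neq0$.

Adding springs leaves $E$ unchanged, and adds to $A$ any positive combination of the matrices $g(u)g(u)^\top$, $u\in\U$. These span the symmetric matrices because $g(\U)$ has interior. So the attainable $A$ include a non-empty open set of positive definite matrices. The function $A\mapsto\Upsilon(R(A,E))$ is analytic on the positive definite cone. By \eqref{eq:Ups} it is non-zero at $A=\mathrm{Id}$, where $R=E/2$. It is therefore non-zero at some attainable $A$.

\paragraph{Step 4: the maps $\phi_a$.}
Take a two-dimensional surface in $\Sigma$ on which $d\omega_e\neq0$, and a point of it at which the restriction of $\omega_e$ is not zero. Near this point the kernel of $\omega_e$ is a line field, so it has a first integral $\xi_1$ with $d\xi_1\ne0$. Thus $\omega_e=\xi_2\,d\xi_1$ for some function $\xi_2$. Since $d\omega_e\neq0$, the pair $(\xi_1,\xi_2)$ is a chart around a point $(\bar\xi_1,\bar\xi_2)$.

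For each of the $mn$ coordinates $s^i$ and a small $t>0$, take the two maps $s\mapsto(\bar\xi_1,\bar\xi_2)\pm t\,(s^i,X^i(s))$. Their pull-backs of $\omega_e$ add up to
\[
    (\bar\xi_2+tX^i)\,t\,ds^i-(\bar\xi_2-tX^i)\,t\,ds^i=2t^2X^i\,ds^i .
\]
Summing over $i$ gives the claim with $c_1=2t^2$. \qed

\subsection{Lemma~\ref{lem:linkage}}
\label{app:linkage}

We first allow also \emph{linear bars} $\ip{g(u)}{[s,w]x}$ with $u\in\U$, and remove them at the end.

Since $g(\U)$ has interior, there are $u_1,\dots,u_m\in\U$ whose gradients form a basis and satisfy $g_0=\sum_ic_ig(u_i)$ with all $c_i\ne0$. Use the coordinates $\zeta_i=c_i\ip{g(u_i)}{\cdot}$ on $\R^m$, with dual basis $e_1,\dots,e_m$, and put $\zeta_0=\sum_{i\ge1}\zeta_i=\ip{g_0}{\cdot}$. Each of $\zeta_0,\dots,\zeta_m$, applied to a linear combination of columns, is a linear bar.

Call a map $s\mapsto[s,w(s)]x\in\R^m$ that arises from some linkage a \emph{signal}. Signals form a vector space, because linkages can be placed side by side. Each operation below appends one column $v$ and $m$ bars whose Jacobian in $v$ is invertible. The total Jacobian is block triangular, so the result is again a linkage.

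\paragraph{Linear operations.}
Let $\xi$ be a signal and $1\le l\le m$. Append the bars $\zeta_i(v)$ for $1\le i\le m$, $i\ne l$, together with either $\zeta_l(v-\xi)$ or $\zeta_0(v-\xi)$. This produces the signals $\zeta_l(\xi)e_l$ and $\zeta_0(\xi)e_l$. Composing the two operations produces $\zeta_i(\xi)e_l$ for all $i$ and $l$. Consequently the signals are exactly the maps whose coordinates lie in a certain vector space $\mathcal S$ of scalar functions. This space contains all linear functions of $s$.

\paragraph{Squaring.}
Since $\ip{g_0}{e_1}=1$, we may assume that $\ip g{e_1}\ne0$ on $\Sigma$ and that $\Sigma-u_0$ is a graph $\zeta_1=\varrho(\zeta_2,\dots,\zeta_m)$ over an open set. An invertible quadratic form cannot vanish on a hyperplane when $m\ge3$. So $S$ does not vanish on $g_0^\perp$, and there is $y\in\R^{m-1}$ with $y^\top\nabla^2\varrho(0)\,y\neq0$.

For a small signal $\xi$, append the bars
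\begin{equation}
    \zeta_i(v-\xi)\quad(2\le i\le m),\qquad G(u_0+v)-G(u_0).
    \label{eq:gate}
\end{equation}
Then $\zeta_1(v)=\varrho(\zeta_2(\xi),\dots,\zeta_m(\xi))$. Hence, for $\beta\in\mathcal S$ and small $t$, the space $\mathcal S$ contains
\[
    t^{-2}\bigl(\varrho(t\beta y)+\varrho(-t\beta y)\bigr),
\]
which converges in $C^{r+1}(B)$ to a non-zero multiple of $\beta^2$. The closure of $\mathcal S$ is thus closed under squaring, and by polarization it is an algebra. It contains all polynomials that vanish at $0$, and therefore all smooth functions that vanish at $0$.

\paragraph{Conclusion.}
Choose a signal $\xi_a$ close to $\phi_a-\phi_a(0)$. Append the column $w_a$ by \eqref{eq:gate}, with $\xi_a$ in place of $\xi$ and $G(\phi_a(0)+w_a)-G(u_0)$ as the last bar. Then $\phi_a(0)+w_a(s)$ is the point of $\Sigma$ that shares its coordinates $\zeta_2,\dots,\zeta_m$ with $\phi_a(0)+\xi_a(s)$. It is close to $\phi_a$ in $C^{r+1}(B)$.

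Finally, replace each linear bar by $t^{-1}\bigl(G(u+t[s,w]x)-G(u)\bigr)$, which is a multiple of a bar. As $t\to0$ it converges to the linear bar with all derivatives on compact sets. By the implicit function theorem, the new system has a solution $w(s)$ close to the old one in $C^{r+1}(B)$, with invertible Jacobian. Local uniqueness gives $w(0)=0$. \qed

\subsection{Lemma~\ref{lem:rare}}
\label{app:rare}

On $\Gamma$ the gradient still vanishes, and $H=H_0+\mu H_1$ and $D=D_0+\mu D_1$ with $H_1\succeq0$. The kernel of $H$ is $T\Gamma$, and all example gradients are normal to $\Gamma$. So $\Gamma$ is a valley.

Split its normal space as $\mathcal N_0\oplus\mathcal N_1$, where $\mathcal N_0$ is the normal space of $\Gamma_0$ and $\mathcal N_1\subset T\Gamma_0$. The matrices $H_0$ and $D_0$ are supported on $\mathcal N_0$, and $(H_1)_{11}\succ0$. After dividing the last block by $\mu$, the equation for $V$ reads
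\begin{align*}
    H_0V_{00}+V_{00}H_0+\mu(H_1V+VH_1-D_1)_{00}&=D_0,\\
    H_0V_{01}+\mu(H_1V+VH_1-D_1)_{01}&=0,\\
    (H_1V+VH_1-D_1)_{11}&=0.
\end{align*}
At $\mu=0$ this linear system is triangular and invertible. So $V$ extends to $\mu=0$, smoothly in $\mu$ and the base point. At $\mu=0$ we have $V_{01}=0$, and $V_{00}$ is the matrix $V$ of the original dataset. The limit of the work form is therefore $\omega_0-\frac12\tr(V_{11}\,dH_0)$. The last term vanishes: a section $e$ of $\mathcal N_1$ has $H_0e=0$, whence $e^\top dH_0\,e=-e^\top H_0\,de=0$. \qed

\subsection{Theorem~\ref{thm:main}}
\label{app:main}

Extend $X$ and work on a slightly larger ball. Take the engine and the maps $\phi_a$ of Lemma~\ref{lem:engine}, and then a linkage from Lemma~\ref{lem:linkage}, with $q$ columns. With $z_a(s)=\phi_a(0)+w_a(s)\in\Sigma$, we may arrange that
\begin{equation}
    \Bigl\|\,c_1^{-1}\sum_az_a^*\omega_e-\ip X{ds}\Bigr\|_{C^r}\le\eps/2.
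    \label{eq:approx}
\end{equation}
Put $N_0=n+m+q+2mn$. If $N>N_0$, add the surplus columns to the linkage, each held at $0$ by $m$ bars.

\paragraph{Step 1: the inputs.}
A rotation of the last $N-n$ input coordinates acts isometrically on the weights. We may thus write $W=[Z,U,W']$ and $\bar W=[\bar Z,\bar U,0]$, with $\bar U\in\R^{m\times m}$ invertible. For a large $L$, introduce
\[
    s=Z-\bar Z,\qquad \chi=L\,(U-\bar U,\ \psi-\bar\psi),\qquad [w,v]=LW',
\]
where $w$ holds the columns of the linkage and $v$ holds one column $v_a$ for each of $2mn$ engines. For $u\in\U$, $x'\in\R^n$ and $x''\in\R^{N-n-m}$, consider the input
\begin{equation}
    x=\bigl(x',\ \bar U^{-1}(u-\bar Zx'),\ Lx''\bigr).
    \label{eq:input}
\end{equation}
When $\chi=0$, its output is exactly $G(u+sx'+[w,v]x'')$. When $x'=0$, its output does not depend on $s$. As a function of $(\chi,w,v)$, it then converges to $G(u+[w,v]x'')$ as $L\to\infty$, with all derivatives on compact sets.

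\paragraph{Step 2: the engines.}
We form a first dataset from three groups of examples, all with $x'=0$. We compute in the dilated coordinates $(Ls,\chi,w,v)$.

The first group holds $\chi$ in place. The functions in Assumption~\ref{as:net}(a) are analytic, so they remain independent on $\U$. Hence there are finitely many inputs \eqref{eq:input} with $x''=0$ whose gradients in $(U,\psi)$ at $\bar\theta$ form a basis. Make them springs of stiffness $L^2$, at rest at $\chi=0$. They contribute a positive definite Hessian in $\chi$ and a diffusion matrix, both independent of $L$.

The second group is a copy of the bath on each column $v_a$, realized by inputs \eqref{eq:input}. Its loss depends only on $(\chi,v)$. Its gradient vanishes at $(\chi,v)=0$ for every $L$. This is clear for springs. For a triple, the $v$-gradients cancel by symmetry. Its three outputs have the same $\chi$-gradient, and the weight of the third example was chosen so that these contributions cancel too.

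The third group has, for each $a$, a spring of unit stiffness and rest value $G(u_0)$, whose output at $\chi=0$ is $G(\phi_a(0)+w_a+\kappa v_a)$.

For large $L$, the first two groups together have a positive definite Hessian in $(\chi,v)$ at $0$, and their example gradients lie in the $(\chi,v)$-directions. It follows that
\[
    \Gamma_0=\{\chi=0,\ v=0,\ \phi_a(0)+w_a\in\Sigma\text{ for all }a\}
\]
is a valley. On it, $H$ and $D$ depend only on the points $z_a=\phi_a(0)+w_a$. As $L\to\infty$ they converge smoothly to block diagonal matrices, with a constant block for $\chi$ and one block for each engine. The normal spaces do not depend on $L$, and the limit of $H$ is positive definite on them. So $V$ converges smoothly too. The work form of $\Gamma_0$ therefore converges to the sum of the forms $\omega_e$ in the variables $z_a$, with all derivatives on compact sets.

\paragraph{Step 3: the linkage.}
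The distinguished bars already vanish on $\Gamma_0$. Realize every other bar by an input \eqref{eq:input}, and add it as a spring with rest value $G(u)$ and stiffness $\mu$. These springs are at rest on the submanifold $\Gamma\subset\Gamma_0$ parametrized, in the original weights, by
\[
    \gamma(s)=\Bigl(\bigl[\bar Z+s,\ \bar U,\ w(s)/L,\ 0\bigr],\ \bar\psi\Bigr).
\]
The Jacobian of all the bars in $w$ is invertible, so Lemma~\ref{lem:rare} applies. Thus $\Gamma$ is a valley. Letting first $\mu\to0$ and then $L\to\infty$, its work form, computed with unnormalized weights in the dilated coordinates, converges in $C^r$ to $\sum_az_a^*\omega_e$.

\paragraph{Step 4: conclusion.}
Normalizing the weights and undoing the dilation multiplies the work form by a positive constant. The metric of $\Gamma$ in the coordinate $s$ is $\mathrm{Id}+O(L^{-2})$ in $C^r$. Together with \eqref{eq:approx}, this gives (ii) for $L$ large and then $\mu$ small. The formula for $\gamma$ gives (i). Every example belongs to a spring at rest, except those in the triples. Triples occur only if $T$ is constant, and their share of the total weight is $O(L^{-2})$. This gives (iii). \qed

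\begin{remark}[Uniform sampling]
Perturb the sampling weights slightly. The first two groups keep a nearby non-degenerate minimizer in $(\chi,v)$, and every other spring gets a nearby rest value. The implicit function theorem then gives a nearby valley with a $C^r$-close drift. So (ii) also holds with rational weights, that is, with uniform sampling from a list with repetitions, for a valley that passes arbitrarily close to $\bar\theta$.
\end{remark}

\subsection{Theorem~\ref{thm:long} and Corollary~\ref{cor:cycle}}
\label{app:long}

We use the notation of Appendix~\ref{app:tracking}. The forward orbit of $\K$ has compact closure in the interior of $B$. Let $\eps'$ be so small that the $\eps'$-neighborhood of this orbit lies in $B$ and the closed $\eps'$-neighborhood of $\A$ lies in $\K$. Choose $\bar t$ so that $\Psi_t(\K)$ is within $\eps'/2$ of $\A$ for all $t\ge\bar t$. Choose $\delta$ so that the errors in Lemma~\ref{lem:track}, over windows of length $3\bar t$, are at most $\eps'/2$. If $\theta_0$ is close to $\gamma(\bar s)$, then $F_0\le\delta$ and $Y_0\in\K$.

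Suppose that no $E_i(\delta)$ occurs for $i<k_1$. We claim, by induction on $k\le k_1$, that $\theta_k\in\Omega$, and that $\dist(Y_k,\A)\le\eps'$ if $t_k\ge\bar t$. If $t_k\le3\bar t$, compare $Y_k$ with $\Psi_{t_k}(Y_0)$. Otherwise choose $i$ with $t_k-t_i\in[\bar t,2\bar t]$. Then $t_i\ge\bar t$, so $Y_i\in\K$, and we compare $Y_k$ with $\Psi_{t_k-t_i}(Y_i)$. In both cases Lemma~\ref{lem:track} gives the claim.

\paragraph{Part (i).}
Take $\eps'$ small compared with $\eps$, and $k_1=\lceil e^{c'/\eta}\rceil$ with $c'=c\delta/3$. By \eqref{eq:bad}, the probability of an exceptional event is at most $Ck_1e^{-c\delta/\eta}\le e^{-c'/\eta}$ for small $\eta$.

\paragraph{Part (ii).}
Fix one admissible $\eps'$ and take $k_1=\infty$. The sum $\sum_iCe^{-c\delta(i+1)^\alpha/\eta}$ tends to $0$ with $\eta$. So, with probability tending to one, $k_*=\infty$ and $Y_k\in\K$ for all large $k$. We work on this event.

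By \eqref{eq:bad} and the Borel--Cantelli lemma, almost surely, for every rational $\delta'\in(0,\delta_0]$ only finitely many $E_i(\delta')$ occur. Moreover $F_i\le\delta'$ for infinitely many $i$. Otherwise \eqref{eq:goodF} would force $F_k\to-\infty$, because $\eta_l\to0$ and $\sum\eta_l=\infty$. Lemma~\ref{lem:track} therefore applies with $\delta'$ from some time on. Since $\delta'$ is arbitrary, $|\theta_k-\gamma(Y_k)|\to0$, and for every $t>0$,
\[
    \sup_{k\,:\ 0\le t_k-t_i\le t}|Y_k-\Psi_{t_k-t_i}(Y_i)|\longrightarrow0\qquad(i\to\infty).
\]
We have $t_k\to\infty$ and $t_{k+1}-t_k\to0$. Since $\A$ attracts $\K$ uniformly, it follows that $\dist(Y_k,\A)\to0$. If $Y_{i_l}\to s$ and $t>0$, choose $k_l$ with $t_{k_l}-t_{i_l}\to t$; then $Y_{k_l}\to\Psi_t(s)$. The set of limit points is thus non-empty and forward invariant. The only such subset of a periodic orbit is the whole orbit. \qed

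\paragraph{The corollary.}
The normal bundle of $\mathcal C$ is orientable, hence trivial. Identify a closed tubular neighborhood $\K$ of $\mathcal C$ with the product of a circle and a disc, with coordinates $(\vartheta,y)$. Let $X$ be given on $\K$ by $\dot\vartheta=1$, $\dot y=-y$, and extend it smoothly to a ball $B$ that contains $\K$ in its interior. Any field that is $C^1$-close to $X$ points into $\K$, and its return map on the disc $\{\vartheta=0\}$ is a contraction. It therefore has a periodic orbit $\mathcal C'$ close to $\mathcal C$ that attracts $\K$ uniformly. Apply Theorem~\ref{thm:main} with $r=1$, and then Theorem~\ref{thm:long}(ii) with $\A=\mathcal C'$ and $\bar s=0$. The statements about $f$ hold because $f$ is constant and $\nabla f=0$ on the valley. \qed

\end{document}
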